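\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\naf}{\mathop{\mathtt{not}}}
\newcommand{\Sk}{\mathcal{S}}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tail}{tail}

\title{On Regular Module Sequences:\\ A Decidability Dichotomy for Programs\\ with Unary Function Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inconsistency of finitely recursive programs under the stable model semantics is semidecidable but not decidable. Baselice, Bonatti and Criscuolo asked whether \emph{regular module sequences} could carry the decidability of FDNC programs to wider classes. We determine how far they can, for finite disjunctive programs with unary function symbols and predicates of any arity. We consider the classes obtained by fixing finitely many \emph{call patterns}, which specify the arguments passed in a call and the change in their depth. For every such class we prove the following dichotomy. If the argument positions admit a \emph{ranking}, a condition checkable in NP, then consistency, ground queries and quantified literal queries are decidable for the programs that have a regular module sequence. Otherwise inconsistency of such programs is r.e.-complete. When no call duplicates or creates arguments, the same dichotomy holds for all finitely recursive programs. The decidable classes allow infinitely many odd-cycles and dependency graphs that are not tree-like. Taken together, they have non-elementary complexity.
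\end{abstract}

\section{Introduction}

Function symbols allow answer set programs to describe unbounded objects such as time lines, plans and histories. They also make the existence of a stable model $\Sigma^1_1$-complete (see \cite{GCH24}). Baselice, Bonatti and Criscuolo \cite{BBC09} showed that much of this complexity disappears for \emph{finitely recursive} programs, in which a ground atom depends on only finitely many others. Such a program is the union of a \emph{module sequence} of finite ground programs, and it is consistent exactly when they all are. Inconsistency is therefore semidecidable. It is still undecidable.

Two ways of reaching decidability are discussed in \cite{BBC09}. Finitary programs \cite{Bon04} have finitely many odd-cyclic atoms, so they cannot impose a constraint on infinitely many individuals. FDNC programs \cite{ES10} can, but their syntax confines them to forest-shaped models. The authors of \cite{BBC09} observed that the module sequences of FDNC programs are \emph{regular}, in that the rules added at each step eventually repeat up to isomorphism. They asked whether the study of such sequences leads to wider decidable classes.

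We answer this question for programs whose function symbols are unary, as they are in FDNC. Regularity alone does not give decidability. What matters in addition is how arguments are passed from the head of a rule to its other atoms. We record this in a \emph{skeleton}, a finite set of call patterns. A skeleton places no restriction on negation or on the names of function symbols, and the rules that conform to it may be instantiated freely. Our main result (Theorem~\ref{main}) is that consistency of the regular programs over a skeleton is decidable if and only if the argument positions can be ordered so that every predicate obeys one of two disciplines:
\begin{itemize}
\item \emph{nested}: a call passes an initial group of arguments at unchanged depth, and at most one further argument, whose depth may change freely;
\item \emph{synchronous}: a call passes an initial group of arguments and changes all their depths by the same amount.
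\end{itemize}
Depth is measured up to a fixed offset for each position, and the two disciplines may communicate only through predicates of arity at most one.

The decidable side covers, for example, first-order properties of the subterms of a term, and safe control under partial observation. It has no elementary complexity bound, whereas FDNC is \textsc{ExpTime}-complete. The undecidable side shows that no class of regular programs defined by call patterns can go further.

Section~\ref{prelim} fixes notation, and Section~\ref{skeletons} defines skeletons and rankings and states the dichotomy. Sections~\ref{local} and~\ref{reasoning} prove decidability by a translation into monadic second-order logic. Section~\ref{obstructions} identifies three causes of undecidability, and Section~\ref{construction} builds a ranking whenever all three are absent. Section~\ref{related} discusses earlier work, and Section~\ref{conclusions} lists the cases that remain open.

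\section{Preliminaries}\label{prelim}

A \emph{program} is a finite set of rules $A_1\vee\dots\vee A_k\leftarrow L_1,\dots,L_n$, where $k\ge1$, the $A_i$ are atoms, and each $L_j$ is a literal $B$ or $\naf B$. It is \emph{normal} if $k=1$ in every rule. A set $M$ of ground atoms is a \emph{stable model} of $P$ if it is a minimal model of the Gelfond--Lifschitz reduct $P^M$ of the ground instantiation \cite{GL91}. A program is \emph{consistent} if it has a stable model.

\emph{Throughout the paper, all function symbols other than constants are unary.} The signature is part of the input, and we assume that it contains a constant and a unary symbol. We write the term $f_1(\cdots f_n(u)\cdots)$, where $u$ is a constant or a variable, as the word $f_1\cdots f_nu$. The length of a word $t$ is $|t|$. Two terms are \emph{akin} if they are both ground or contain the same variable.

The \emph{dependency graph} of $P$ has an edge from $A$ to $B$ if some ground instance of a rule contains $A$ in its head and $B$ in its head or body. An atom \emph{depends} on the atoms reachable from it. A \emph{component} is a strongly connected component of this graph; thus the head of a ground rule lies in one component. The program is \emph{finitely recursive} if each ground atom depends on finitely many atoms. In that case it has \emph{no local variables}: every variable of a rule occurs in each of its head atoms.

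An enumeration $A_1,A_2,\dots$ of the ground head atoms induces a \emph{module sequence} $P_1\subseteq P_2\subseteq\cdots$. Here $P_i$ consists of the ground rules with a head atom on which one of $A_1,\dots,A_i$ depends. We use two results of \cite{BBC09}: a program is finitely recursive iff it has a module sequence with finite members, and inconsistency of finitely recursive programs is semidecidable.

We also need three facts about automata and monadic second-order logic (MSO). Let $\Gamma$ be a finite alphabet.
\begin{description}
\item[(M1)] The MSO theory of the tree $\Gamma^*$, with successor functions $w\mapsto\gamma w$, is decidable \cite{Rab69}.
\item[(M2)] Let $\varphi$ be an MSO sentence about rooted graphs with labelled edges and unary predicates. One can compute an MSO sentence that holds in a graph iff $\varphi$ holds in its unfolding into a tree \cite{CW98}. The same is true if unfolding is replaced by an MSO definition of a new graph inside a fixed number of copies of the given one \cite{Cou94}.
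\item[(M3)] Call a relation on $\Gamma^*$ \emph{automatic} if a finite automaton recognizes it when the words are aligned at their first letters and padded at the end. Automatic relations are effectively closed under first-order definitions \cite{KN95}.
\end{description}

\section{Regular module sequences, skeletons and rankings}\label{skeletons}

Regularity is described only informally in \cite{BBC09}. We make it precise as follows.

\begin{definition}[Regularity]
A module sequence is \emph{regular} if its slices $P_i\setminus P_{i-1}$ (with $P_0=\emptyset$) are finite and fall into finitely many classes up to injective renaming of ground atoms. A program is \emph{regular} if it has a regular module sequence.
\end{definition}

\begin{proposition}\label{regular}
A program is regular iff it is finitely recursive and the sizes of its components are bounded.
\end{proposition}
\begin{proof}
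A regular sequence has finite members, so the program is finitely recursive. A component with more than one element consists of head atoms, and all rules with their head in it belong to one slice. Hence components are bounded.

Conversely, each component depends on finitely many others. We can therefore enumerate the head atoms component by component, listing each component after those on which it depends. Every nonempty slice then consists of the rules with their head in one component. As there are no local variables, an atom occurs in the head of boundedly many ground rules. So the slices have bounded size, and hence finitely many isomorphism types.
\end{proof}

We now describe argument passing. A \emph{sort} $p$ has a finite set $\pos(p)$ of positions, whose size is its arity. A tuple of sort $p$ has one term for each position. A \emph{link} $m:p\to q$ is a partial injection from $\pos(p)$ to $\pos(q)$ with an integer \emph{weight} $d_m(i)$ for each $i\in\dom m$. Tuples $\bar t$ of sort $p$ and $\bar u$ of sort $q$ \emph{fit} $m$ if
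\[
t_i \text{ and } u_{m(i)} \text{ are akin and } |u_{m(i)}|=|t_i|+d_m(i),\quad\text{for all } i\in\dom m .
\]
Links are composed as partial functions, with weights added, and inverted with weights negated. A \emph{pattern} is a link $p\to q$ whose range is all of $\pos(q)$.

\begin{definition}[Skeleton]
A \emph{skeleton} $\Sk$ is a finite set of sorts and patterns that includes the identity of each sort, with zero weights.

Let each predicate of $P$ be assigned a sort of the same arity. A \emph{call} of $P$ is a pair $(A,B)$ of atom occurrences in one rule, with $A$ in the head ($B=A$ is allowed). The call is \emph{forward} if the arguments of $A$ and $B$ fit a pattern of $\Sk$ from the sort of $A$ to that of $B$. It is \emph{backward} if this holds with $A$ and $B$ exchanged. We call $P$ an \emph{$\Sk$-program} if every call is forward or backward, and a \emph{forward} $\Sk$-program if every call is forward.
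\end{definition}

A forward call may permute arguments, drop them and rewrite their outer symbols. A backward call may also duplicate or create arguments, as in $a(X)\leftarrow b(X,X,c)$. Any number of predicates may share a sort.

\begin{definition}[Ranking]
A \emph{ranking} of $\Sk$ gives each sort $p$
\begin{itemize}
\item a total preorder $\preceq$ on $\pos(p)$, whose classes are called \emph{blocks} and whose downward closed sets are called \emph{segments};
\item a rational \emph{offset} $o(p,i)$ for each position $i$;
\item a \emph{mode}, nested or synchronous, where sorts of arity at most one are nested.
\end{itemize}
For each pattern $m:p\to q$ of $\Sk$, put $I=\dom m$ and $\hat d(i)=d_m(i)+o(p,i)-o(q,m(i))$. We require:
\begin{description}
\item[(R1)] For $i,j\in I$, $i\preceq j$ iff $m(i)\preceq m(j)$. If $|I|\ge2$, then $p$ and $q$ have the same mode.
\item[(R2)] If $p$ is synchronous, then $I$ is a segment and $\hat d$ is constant on $I$.
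\item[(R3)] If $p$ is nested, then $\hat d$ vanishes on some segment $F\subseteq I$ with $|I\setminus F|\le1$.
\end{description}
\end{definition}

The existence of a ranking can be checked in NP: guess the preorders, the modes and the sets $F$, and solve a linear system for the offsets.

\begin{example}\label{exnested}
The following rules, with $f$ ranging over the function symbols, forbid a term satisfying $b$ to have a subterm satisfying $a$.
\begin{align*}
&\mathit{sub}(Y,Y). \qquad \mathit{sub}(Y,f(X))\leftarrow \mathit{sub}(Y,X).\\
&\mathit{bad}(Y,X)\leftarrow\naf \mathit{bad}(Y,X),\ \mathit{sub}(Y,X),\ a(Y),\ b(X).
\end{align*}
They have a ranking in which the binary sort is nested and its first position precedes the second. The dependency graph, with directions ignored, contains a subdivision of the infinite complete bipartite graph.
\end{example}

\begin{example}\label{exsync}
A controller chooses between two actions for a finite-state plant. Of each event $e$ it sees only an observation $g$. Take events and observations as function symbols, and consider
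\begin{align*}
&\mathit{do}_1(O)\vee \mathit{do}_2(O). \qquad \mathit{at}_0(c,c).\\
&\mathit{at}_j(g(O),e(H))\leftarrow \mathit{at}_i(O,H),\ \mathit{do}_k(O). && \text{(action $k$ and event $e$ lead from $i$ to $j$)}\\
&\mathit{bad}(O,H)\leftarrow\naf \mathit{bad}(O,H),\ \mathit{at}_i(O,H). && \text{(state $i$ is unsafe)}
\end{align*}
The stable models correspond to the safe policies. There is a ranking in which the binary sort is synchronous and $O$ precedes $H$. If we add a forward call that passes $H$ alone, no ranking remains. Nor is there one for the pattern of $\mathit{append}(f(X),Y,f(Z))\leftarrow \mathit{append}(X,Y,Z)$.
\end{example}

\begin{theorem}[Dichotomy]\label{main}
Let $\Sk$ be a skeleton.
\begin{enumerate}
\item Suppose that $\Sk$ has a ranking. Then consistency of regular $\Sk$-programs is decidable. So are credulous and skeptical entailment of ground formulas and of the closures $\exists L$ and $\forall L$ of literals $L$. The algorithms are uniform in $\Sk$. Moreover, every finitely recursive forward $\Sk$-program is regular.
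\item Suppose that $\Sk$ has no ranking. Then inconsistency of regular $\Sk$-programs is r.e.-complete. It is r.e.-hard already for those that are normal and forward and whose components have at most two atoms.
\end{enumerate}
\end{theorem}

In particular, consistency of all finitely recursive forward $\Sk$-programs is decidable iff $\Sk$ has a ranking.

\section{Local theories over ranked skeletons}\label{local}

We first solve a problem in classical logic. A \emph{local theory} over $\Sk$ has finitely many sorted predicates and finitely many universally closed axioms, of two kinds:
\begin{itemize}
\item[(a)] $\theta(\bar x)\to\beta$, where $\theta$ is a first-order formula built from equations between terms, and $\beta$ is a Boolean combination of atoms $a(\bar x)$ of one sort;
\item[(b)] $a(\bar t)\leftrightarrow b(\bar u)$, where $\bar t,\bar u$ fit a pattern of $\Sk$ from the sort of $a$ to that of $b$.
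\end{itemize}

\begin{theorem}\label{localthm}
Given a skeleton with a ranking and a local theory over it, one can decide whether the theory has a Herbrand model, and whether it has one in which a given predicate is nonempty.
\end{theorem}

We prepare the proof by coding tuples as vertices of trees. Let $\Gamma$ be the set of function symbols and constants, and let $N$ bound the length of the terms in the axioms (b). Adding a constant to all offsets makes them nonnegative. For a word $w$ and a rational $\ell\le|w|$, let $w[\ell]$ be the suffix of $w$ of length $\max(0,\lfloor\ell\rfloor)$. In this section, ``bounded'' means bounded by a number computable from $N$, the skeleton and the ranking.

A \emph{node} is a pair $(p,\bar w)$, where $\bar w$ is a ground tuple of sort $p$. An interpretation colours each node with the set of predicates true of it. A ground instance of an axiom (b) is a \emph{step} from a \emph{source} node to a \emph{target} node. Two arguments matched by a step have the form
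\begin{equation}\label{common}
\alpha y \ \text{ and }\ \beta y,\qquad |\alpha|,|\beta|\le N ,
\end{equation}
where $y$ may be empty.

\paragraph{Nested nodes.}
The \emph{stem} of position $i$ of a nested node $(p,\bar w)$ is $w_i[\,|w_i|-o(p,i)-N\,]$. If the last block of $p$ is a singleton, its argument is the \emph{cursor} of the node. The \emph{context} of the node lists, block by block, the multisets of stems of the positions other than the cursor. The nodes with empty context are those of arity at most one.

\begin{lemma}\label{nestedstep}
If the source of a step is nested, then so is the target, and the context of the target is an initial part of the context of the source.
\end{lemma}
\begin{proof}
The first claim follows from (R1). Let $F\subseteq I$ be as in (R3). Suppose that the source has $n$ blocks, of which $F$ contains $j$. By (R1), these are matched with the first $j$ blocks of the target. Since $\hat d=0$ on $F$, matched positions in these blocks have stems of equal length. By \eqref{common} both are suffixes of $y$, so they are equal.

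If $I\ne F$, then $j<n$ and the remaining argument of the target is its cursor. Its context has length $j$, and that of the source has length at least $n-1$. If $I=F$ and $j<n$, the context of the target has length at most $j$. If $I=F$ and $j=n$, the two contexts coincide.
\end{proof}

Let a context be presented by tuples of words $\bar y_1,\dots,\bar y_n$. A node with this context is determined by its cursor (the empty word if it has none) and a \emph{tag} from a finite set. The tag gives the sort, says which entry of the $\bar y_i$ is the stem of each position, and gives the bounded prefixes removed in forming the stems. If several tags describe a node, we use the least in a fixed order. The colouring of the nodes with this context is thus coded by a tuple of subsets of $\Gamma^*$, one for each tag and predicate.

\paragraph{Synchronous nodes.}
The \emph{shape} of a sort is the list $\lambda=(k_1,\dots,k_n)$ of its block sizes. Order words by length, and words of equal length lexicographically from the right. Let $T_\lambda$ be the set of tuples of $k_1+\dots+k_n$ words in which each block is sorted. Let $\tail$ delete the first letter of every nonempty entry. This preserves sortedness, so $T_\lambda$ is a tree with parent map $\tail$, rooted at the tuple of empty words. Note that $T_{(1)}=\Gamma^*$.

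Label the edge into $z$ by the \emph{column} of first letters of $z$, with $\#$ for empty entries. If $\lambda'$ is an initial part of $\lambda$, deleting the later blocks is a projection $T_\lambda\to T_{\lambda'}$ that commutes with $\tail$. The preimage of a set under this projection is its \emph{pullback}.

\begin{lemma}\label{projection}
Let $\lambda'$ be a nonempty initial part of $\lambda$. For each MSO formula $\psi(\bar X)$ over $T_\lambda$ one can compute an MSO formula $\psi^\downarrow(\bar X)$ over $T_{\lambda'}$ that holds of given sets iff $\psi$ holds of their pullbacks.
\end{lemma}
\begin{proof}
Let the \emph{state} of $z\in T_\lambda$ record which entries are empty and which are equal. A column $a$ other than $(\#,\dots,\#)$ leads to a child of $z$ iff it has $\#$ only at empty entries and is nondecreasing on equal entries of a block, with $\#$ least. This depends only on the state $\sigma$ of $z$, and so does the state $\sigma\cdot a$ of the child.

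Consider the graph on the pairs $(z',\sigma)$ with $z'\in T_{\lambda'}$. For each column $a$ allowed by $\sigma$, it has an $a$-edge from $(z',\sigma)$ to $(a'z',\sigma\cdot a)$. Here $a'$ is the projection of $a$, and $a'z'$ is the corresponding child of $z'$, or $z'$ itself if $a'$ consists of $\#$'s. This graph is MSO-definable in finitely many copies of $T_{\lambda'}$. Its unfolding from the root is $T_\lambda$, and sets placed on the first coordinate unfold to their pullbacks. Now apply (M2).
\end{proof}

For a synchronous node $(p,\bar w)$ of shape $\lambda$, let $h$ be the maximum of $|w_i|-o(p,i)$ over the first block, and put
\[
\ell_i=\lfloor\, |w_i|-o(p,i)-h\,\rfloor+\lfloor h\rfloor .
\]
The \emph{address} of the node is the vertex of $T_\lambda$ obtained by sorting each block of $(w_i[\ell_i])_i$. The numbers $|w_i|-\ell_i$ are nonnegative and bounded. So the node is determined by its address and a tag from a finite set, and again we use the least such tag. The address of a unary node is its argument.

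\begin{lemma}\label{syncstep}
Consider a step whose source is synchronous, with shape $\lambda$ and address $z$, and whose target has positive arity.
\begin{enumerate}
\item The shape $\lambda'$ of the target is an initial part of $\lambda$. The address of the target is reached from the projection of $z$ by a bounded \emph{route}: some applications of $\tail$, followed by a descent along a list of columns.
\item Fix the axiom, the two tags and the route. Then the addresses $z$ for which these data describe a step form an effectively regular set of column words.
\end{enumerate}
\end{lemma}
\begin{proof}
The claim on shapes follows from (R1) and (R2). For a unary target, the bound on the route follows from \eqref{common}. For a synchronous target, the step adds the same constant $\hat d$ to all the matched values $|w_i|-o(p,i)$, and hence to $h$. So it adds the same bounded integer $\delta=\lfloor h+\hat d\rfloor-\lfloor h\rfloor$ to all the matched $\ell_i$. Let $r=N+|\delta|$. By \eqref{common}, applying $\tail^r$ to the projection of $z$ and $\tail^{r+\delta}$ to the address of the target gives the same multiset in each block. Both results are sorted, so they are equal.

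For the second part, the relations $v=\gamma u$ and $|u|\le|v|$, the order on words, and the set of ground terms are automatic. The numbers $|w_i|-\ell_i$ depend only on where the maximum $h$ is attained. So the set in question is first-order definable from automatic relations, and (M3) applies. The column word of $z$ is the reversal of its padded representation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{localthm}]
We try all colourings of the nullary nodes, so let one be fixed. All lists of block sizes below have sum at most the largest arity. The recursions that follow are therefore finite.

Let $\kappa=(k_1,\dots,k_n)$, and let tuples $\bar y_1,\dots,\bar y_n$ of these lengths present a context. Let $\bar X_0,\dots,\bar X_n$ code the colourings at its initial parts. By Lemma~\ref{nestedstep}, there is an MSO formula $\varphi_\kappa$ over $\Gamma^*$ in these variables that asserts every axiom instance whose only node, or whose source, is nested and has this context. Define
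\[
\Phi_\kappa=\varphi_\kappa\wedge\bigwedge_{k\ge1}\forall\bar y_{n+1}\,\exists\bar X_{n+1}\,\Phi_{\kappa k}\qquad(\bar y_{n+1}\text{ of length }k).
\]
We claim that $\Phi_\kappa$ holds iff the colouring can be extended to the nodes with longer contexts so that all instances at this context and its extensions hold. The proof is by downward induction on $\kappa$. Different extensions of the context by one multiset lead to disjoint sets of nodes, and by Lemma~\ref{nestedstep} no step joins two of these sets. Their colourings can therefore be chosen independently, which proves the claim. For the empty list, $\Phi_{()}(\bar X_0)$ says that the colouring $\bar X_0$ of the unary nodes extends correctly to all nested nodes.

For each shape $\lambda$, let a tuple $\bar Z_\lambda$ of subsets of $T_\lambda$ code the colouring of the synchronous nodes of that shape, and put $\bar Z_{(1)}=\bar X_0$. There is an MSO formula $\psi_\lambda$ over $T_\lambda$ asserting every instance whose only node, or whose source, is synchronous of shape $\lambda$. Its free variables stand for $\bar Z_\lambda$ and the pullbacks of the $\bar Z_{\lambda'}$, for $\lambda'$ an initial part of $\lambda$. Indeed, regular sets of addresses are MSO-definable. This covers the conditions $\theta$ by (M3), and the steps by Lemma~\ref{syncstep}. To read the colour of a target, follow its route in $T_\lambda$, completing each column with one fixed letter in the remaining blocks. The vertex reached projects to the address of the target. Now define
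\[
\Psi_\lambda=\psi_\lambda\wedge\bigwedge_{k\ge1}(\exists\bar Z_{\lambda k}\,\Psi_{\lambda k})^\downarrow .
\]
No step joins nodes whose shapes extend $\lambda k$ and $\lambda k'$ for $k\neq k'$. So, by Lemma~\ref{projection} and downward induction, $\Psi_\lambda$ says that $\psi_\lambda$ holds and the colouring extends correctly to all shapes extending $\lambda$.

The two modes interact only at nodes of arity at most one. Hence the theory has a model iff $\exists\bar X_0(\Phi_{()}\wedge\Psi_{(1)})$ holds in $\Gamma^*$ and $\exists\bar Z_{(k)}\Psi_{(k)}$ holds in $T_{(k)}$ for each $k\ge2$. The first condition is decidable by (M1). The others are decidable by (M2), since $T_{(k)}$ is the unfolding of its finite graph of states.

Finally, suppose that a predicate $g$ is required to be nonempty. If $g$ is nullary, restrict the initial choice. If it is synchronous of shape $\lambda$, add the requirement to $\psi_\lambda$. Otherwise let $\chi_\kappa$ say that $g$ holds at some node with the present context, and replace $\Phi_{()}$ by $\Phi^+_{()}$, where
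\[
\Phi^+_\kappa=\Phi_\kappa\wedge\Bigl(\chi_\kappa\vee\bigvee_{k\ge1}\exists\bar y_{n+1}\,\exists\bar X_{n+1}\,\Phi^+_{\kappa k}\Bigr).\qedhere
\]
\end{proof}

\section{Reasoning with regular programs}\label{reasoning}

To apply Theorem~\ref{localthm}, we check stability one component at a time. The next lemma is a form of the splitting theorem \cite{LT94}. Let $P_C$ be the set of ground rules with their head in the component $C$.

\begin{lemma}\label{stable}
Let $P$ be finitely recursive. Then $M$ is a stable model of $P$ iff, for each component $C$, $M$ satisfies $P_C$ and no set $M\setminus U$ with $\emptyset\ne U\subseteq M\cap C$ satisfies $P_C^M$.
\end{lemma}
\begin{proof}
Either side implies that $M$ is a model of $P$. If such a set $M\setminus U$ satisfies $P_C^M$, then it satisfies $P^M$, since the other heads do not meet $U$. So $M$ is not stable.

Conversely, let $M'\subsetneq M$ satisfy $P^M$. By finite recursion, some component $C$ meets $M\setminus M'$ while no other component reachable from $C$ does. Put $U=C\cap(M\setminus M')$. Then $M\setminus U$ agrees with $M'$ on the atoms of $P_C$, so it satisfies $P_C^M$.
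\end{proof}

Let $P$ be an $\Sk$-program without local variables. A call $(A,B)$ defines a partial function $A\sigma\mapsto B\sigma$ on ground atoms. For a sequence $\omega$ of calls, let $\omega(A)$ be the result of applying them in order. The \emph{$r$-type} of a ground atom $A$ records its predicate, which $\omega(A)$ with $|\omega|\le r$ are defined, and which of them are equal.

A \emph{local condition} assigns to each $r$-type a Boolean combination of statements ``$\omega(A)\in M$'', for sequences $\omega$ defined on that type. A set $M$ satisfies the condition if the assigned combination is true at every ground atom $A$.

\begin{lemma}\label{condition}
From a local condition one can compute a local theory over $\Sk$ whose Herbrand models, restricted to the predicates of $P$, are the sets that satisfy the condition.
\end{lemma}
\begin{proof}
For each predicate $a$ and each $\omega$ with $|\omega|\le r$, take a predicate $a_\omega$ of the sort of $a$, where $a_\omega=a$ for the empty sequence. For each call $e=(a(\bar t),b(\bar u))$ and each $\omega$ with $|\omega|<r$, add the axiom $a_{e\omega}(\bar t)\leftrightarrow b_\omega(\bar u)$. It is of kind (b), after exchanging its sides if $e$ is backward.

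Every $M$ extends to a model of these axioms. In any such model, $a_\omega(\bar w)$ holds iff $\omega(a(\bar w))\in M$, whenever the latter atom is defined. Each $r$-type is defined by a first-order formula in term equations. So the condition itself is a finite set of axioms of kind (a).
\end{proof}

We also need a bound on the components. It does not have to be supplied with the input.

\begin{lemma}\label{bound}
Let $\Sk$ have a ranking. Given an $\Sk$-program $P$ and $n\ge1$, one can decide whether $P$ is finitely recursive with all components of size at most $n$.
\end{lemma}
\begin{proof}
Reject if $P$ has local variables. Call an edge of the dependency graph \emph{short} if it lies on a closed path of length at most $n$. Reachability along short edges is an equivalence relation. We claim that $P$ has the stated property iff
\begin{enumerate}
\item[(i)] every class has at most $n$ atoms, and
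\item[(ii)] there is no nonempty set $G$ of atoms such that from each member of $G$ some path of length at most $n$, containing an edge that is not short, leads into $G$.
\end{enumerate}

If $P$ has the property, the short edges are exactly the edges inside components, so (i) holds. A set $G$ as in (ii) would give a path through infinitely many components, contrary to finite recursion.

Conversely, assume (i) and (ii). If an infinite path used edges that are not short infinitely often, then by (i) their sources would form a set $G$. So every infinite path eventually stays in one class. It follows that the components are the classes and that there is no infinite simple path. Out-degrees are finite, so K\"onig's lemma gives finite recursion.

Statement (i) is a local condition that does not depend on $M$. Statement (ii) says that a certain local condition has no nonempty solution. Both are decidable by Lemma~\ref{condition} and Theorem~\ref{localthm}.
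\end{proof}

\begin{theorem}\label{decidable}
If $\Sk$ has a ranking, the reasoning problems in Theorem~\ref{main}(1) are decidable for regular $\Sk$-programs.
\end{theorem}
\begin{proof}
Use Lemma~\ref{bound} to find a bound $n$ on the components; the search ends by Proposition~\ref{regular}. The component $C$ of an atom, and the rules $P_C$, can be read off its $2n$-type. By Lemma~\ref{stable}, stability is therefore a local condition. Lemma~\ref{condition} and Theorem~\ref{localthm} now decide consistency.

A ground literal, or a sentence $\forall L$, is equivalent to an axiom of kind (a). To impose $\exists L$, introduce a new predicate, use axioms (a) to confine it to the argument tuples of true instances of $L$, and require it to be nonempty. With disjunctive normal forms for ground formulas, this decides credulous entailment. A sentence is entailed skeptically iff its negation is not entailed credulously.
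\end{proof}

For forward programs, regularity need not be assumed.

\begin{proposition}\label{forward}
If $\Sk$ has a ranking, every finitely recursive forward $\Sk$-program is regular.
\end{proposition}
\begin{proof}
Use the coding of Section~\ref{local}, with $N$ bounding the terms of $P$. Forward calls do not increase arity. So the atoms of a component have the same arity, mode and shape, and by Lemma~\ref{nestedstep} nested ones have the same context. Each is determined by its predicate, its tag and a tree vertex, namely its cursor or its address. An edge inside the component moves this vertex a bounded distance.

Suppose that the components are unbounded. The trees have bounded degree, so components contain vertices arbitrarily far apart. A path between two such vertices passes near their common ancestor. Hence components contain paths along which the depth of the vertex rises by arbitrarily large amounts. We show that these paths contain equally unbounded rising runs of pushdown automata of bounded size.

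In the synchronous case, by Lemma~\ref{syncstep}, the applicability and the bounded effect of a call depend only on the predicate, the tag and a regular property of the address. So the calls that preserve arity are the moves of a pushdown automaton. Its stack is the column word, annotated with the states of a finite automaton.

In the nested case, the lengths of the arguments other than the cursor vary by a bounded amount within a component. We can therefore pass to subpaths on which the length of the cursor still rises by arbitrarily large amounts, but stays more than $N$ away from zero and from the lengths of the other arguments. In each call $(A,B)$ used on such a subpath, the cursor of $A$ contains a variable that occurs nowhere else in $A$. For a fixed context, such calls depend only on the predicate, the tag and the first $N$ letters of the cursor. They are the moves of a pushdown automaton whose size is bounded independently of the context.

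A run that raises the stack sufficiently far, relative to the size of the automaton, can be pumped. Infinitely many configurations are then reachable from its start. This contradicts finite recursion.
\end{proof}

The next result shows that a non-elementary procedure is unavoidable when the skeleton is part of the input.

\begin{proposition}\label{nonelementary}
Consistency of regular normal programs over ranked skeletons is not elementary, even if all sorts are nested.
\end{proposition}
\begin{proof}
Satisfiability of first-order sentences $\varphi$ over nonempty finite words, with order and letter predicates, is not elementary \cite{Sto74}. Represent a word by a ground term $W$, and its positions by the subterms of $W$ other than the constant.

For a subformula $\psi$ in the scope of the variables $\bar X$, take a predicate $e_\psi(W,\bar X)$. Letter tests and equalities are facts. Negation and conjunction are rules whose atoms all have the same arguments. For $\psi=\exists Y\chi$ and each function symbol $f$, use
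\begin{align*}
e_\psi(W,\bar X)&\leftarrow u_\psi(W,\bar X,W),\\
u_\psi(W,\bar X,f(Y))&\leftarrow e_\chi(W,\bar X,f(Y)),\\
u_\psi(W,\bar X,f(Y))&\leftarrow u_\psi(W,\bar X,Y).
\end{align*}
The order relation ``$X_i$ is a subterm of $X_j$'' is defined in the same way, by searching from $X_j$ for $Y=X_i$. Finally add $\mathit{bad}(f(W))\leftarrow\naf \mathit{bad}(f(W)),e_\varphi(f(W))$ for each $f$.

The program has polynomial size, is finitely recursive, and has singleton components. It is consistent iff $\varphi$ is unsatisfiable. Ordering the arguments from left to right, with zero offsets, gives a nested ranking.
\end{proof}

\section{Three causes of undecidability}\label{obstructions}

Fix an arbitrary skeleton $\Sk$. By chaining constraints through auxiliary predicates, a program can use links that are not patterns of $\Sk$. We begin with these.

A \emph{walk} is a sequence of sorted tuples in which consecutive members fit a pattern of $\Sk$, in one order or the other. A link $m$ is \emph{realizable} if there is an $N$ with the following property. Whenever $\bar t,\bar u$ fit $m$ and all their entries have length at least $N$, there is a walk from $\bar t$ to $\bar u$ in which every member contains all variables of the terms $t_i$, $i\in\dom m$.

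A set $J\subseteq\pos(p)$ is a \emph{view} of $p$ if the identity $\mathrm{id}_J$, with zero weights, is realizable. For a view $J$, let $L(J)$ be the set of $v\in\mathbb Z^J$ such that the identity on $J$ with weights $v$ is realizable.

\begin{lemma}\label{closure}
\begin{enumerate}
\item The patterns of $\Sk$ are realizable, and realizable links are closed under inversion and composition.
\item Let $J,J'$ be views of $p$. Call $m:p\to p$ a \emph{crossing} if it is the identity with zero weights on $J\cap J'$, and the rest of its domain lies in $J\setminus J'$ and is mapped into $J'\setminus J$, with any weights. Every crossing is realizable.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first part only composition needs an argument. Let $\bar t,\bar v$ fit $m'm$ and have sufficiently long entries. Choose an intermediate tuple $\bar u$ as follows. On $\ran m$, its lengths and variables are dictated by $\bar t$ and $m$. On $\dom m'$, they are dictated by $\bar v$ and $m'$. The two requirements agree where both apply. Put long ground terms elsewhere, and concatenate the walks from $\bar t$ to $\bar u$ and from $\bar u$ to $\bar v$.

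For the second part, let $\bar t,\bar v$ fit the crossing. Let $\bar u$ agree with $\bar t$ on $J$ and with $\bar v$ elsewhere. Then $\bar t,\bar u$ fit $\mathrm{id}_J$, and $\bar u,\bar v$ fit $\mathrm{id}_{J'}$. The two walks retain the required variables because $\dom m\subseteq J$ and $\ran m\subseteq J'$.
\end{proof}

We use the following consequences without further mention. The set $\pos(p)$ is a view, and so are intersections of views and the domains and ranges of realizable links. Each $L(K)$ is a group, and restriction to a view $J\subseteq K$ maps it into $L(J)$. By conjugation, a realizable link maps the views inside its domain onto the views inside its range, and preserves their groups.

A view $K$ is \emph{active at $x$} if $L(K)$ contains a vector whose only nonzero entry is at $x$. It is \emph{synchronous} if $|K|\ge2$ and $L(K)$ contains a nonzero constant vector.

\begin{definition}[Obstruction]
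An \emph{obstruction} is one of the following:
\begin{description}
\item[(O1)] a view $K$ with a nonconstant vector in $L(K)$ that has at least two nonzero entries;
\item[(O2)] a synchronous view $K$ that contains two different singleton views;
\item[(O3)] a view $K$, active at $z$, with a synchronous view $S\subseteq K\setminus\{z\}$.
\end{description}
\end{definition}

The reductions are easiest to write with Horn clauses. Let $K$ be a view of $p$, and fix finitely many realizable links $p\to p$ with domain and range inside $K$. A \emph{$K$-system} is a finite set of Horn clauses, including denials, whose atoms have their arguments indexed by $K$. Each clause has one of two forms:
\begin{itemize}
\item all its atoms have the same argument tuple; or
\item it is $b(\bar u)\leftarrow a(\bar t)$, where $\bar t,\bar u$ fit one of the fixed links $m$, and every variable common to $\bar t$ and $\bar u$ occurs in some $t_i$ with $i\in\dom m$.
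\end{itemize}

\begin{lemma}\label{horn}
From a $K$-system one can compute a regular normal forward $\Sk$-program, with components of at most two atoms, that is consistent iff the system has a Herbrand model.
\end{lemma}
\begin{proof}
Let $N$ witness the realizability of all the fixed links. Let $s$ be a function symbol and $c$ a constant. Prefix every argument with $s^N$, and fill the positions outside $K$ with $s^Nc$. This only renames ground atoms injectively.

For each clause of the second form, find by exhaustive search a walk as in the definition of realizability. Replace the clause by the chain of implications along the walk, with new intermediate predicates. In a ground derivation through the chain, consecutive substitutions agree on the variables of the tuple they share. The variables common to $\bar t$ and $\bar u$ occur in every tuple, so the first and last substitutions agree on them. Hence the chain has exactly the effect of the clause it replaces.

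Every clause now contains a tuple $\bar g$ that fits a pattern leading to each tuple in the clause. For each predicate $a$, take a new predicate $a'$ of the same sort and the rules
\[
a(\bar X)\leftarrow\naf a'(\bar X),\qquad a'(\bar X)\leftarrow\naf a(\bar X).
\]
For each clause $H\leftarrow B_1,\dots,B_k$, take a new predicate $f$ of the sort of $\bar g$ and the rule
\[
f(\bar g)\leftarrow\naf f(\bar g),\ B_1,\dots,B_k,\ \naf H ,
\]
omitting the last literal for a denial. This program has the stated form, and its stable models correspond to the Herbrand models of the clauses.
\end{proof}

\begin{theorem}\label{hard}
If $\Sk$ has an obstruction, then inconsistency is r.e.-hard for regular normal forward $\Sk$-programs with components of at most two atoms.
\end{theorem}
\begin{proof}
Given a Turing machine $\mathcal M$, we construct a $K$-system that has no model iff $\mathcal M$ halts on the empty tape. Lemma~\ref{horn} then gives the result. Letters are used as function symbols. We write $\bar\alpha\bar X$ for $(\alpha_iX_i)_i$, where the $X_i$ are distinct. When a clause uses a link whose domain is smaller than $K$, the other positions of both atoms hold new, distinct variables.

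In most cases we use a \emph{queue machine} $\tau$. This is a deterministic finite-state device that starts in state $q_0$ with the queue $\square^r$. At each step it removes the first letter and appends one letter. It has a final state $q_f$ that it never leaves. By treating the queue as a circular tape, and giving up if space runs out, one obtains a $\tau$ that reaches $q_f$ for all large $r$ if $\mathcal M$ halts, and for no $r$ otherwise.

\smallskip\noindent\emph{Case 1: (O1), with a vector $v$ that has entries of both signs.}
Arrange that $\mathcal M$ moves its head at every step and ignores the initial tape contents, by keeping end markers around the part it has used. At position $i$, write each tape symbol $|v_i|$ times. Each position with $v_i>0$ holds the tape to the left of the head, and each position with $v_i<0$ holds the rest, in both cases with the cell nearest the head first.

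A move from state $q$ to $q'$ becomes finitely many clauses $\mathit{run}_{q'}(\bar\beta\bar X)\leftarrow \mathit{run}_q(\bar\alpha\bar X)$. They have weights $v$ for a right move and $-v$ for a left move. Add the fact $\mathit{run}_q(\bar X)$ for the initial state and the denial $\leftarrow \mathit{run}_q(\bar X)$ for the halting state. A derivation, restricted to one positive and one negative position, is a run of $\mathcal M$. Conversely, each finite run is derived from a sufficiently long blank tape.

\smallskip\noindent\emph{Case 2: (O3), and the remaining instances of (O1).}
Negating a vector if necessary, we have a nonnegative $v$, in $L(K)$ for (O1) and in $L(S)$ for (O3), and positions $x\ne y$ with $a=v_x\ge b=v_y>0$. Choose $a>b$ if possible. We first define a predicate $\mathit{start}$ with two properties.
\begin{description}
\item[(S1)] If $\mathit{start}(\bar w)$ is derivable, then $w_y=\square^rw_x$ for some $r\ge b$.
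\item[(S2)] There are arbitrarily large $r$ such that, for every word $u$ of function symbols and every $n$, some derivable $\mathit{start}(\bar w)$ has $w_y=\square^rw_x$, has $w_x$ beginning with $u$, and has $|w_i|>n$ whenever $v_i>0$.
\end{description}
Let $\bar X[i:=t]$ be $\bar X$ with its $i$th entry replaced by $t$. There are three subcases.
\begin{itemize}
\item (O1) with $a>b$. Take the fact $\mathit{start}(\bar X[y:=\square^bX_x])$ and the clause $\mathit{start}(\bar X)\leftarrow \mathit{start}(\bar\alpha\bar X)$ with $\alpha_i=\square^{v_i}$. After $j$ applications, $r=b+j(a-b)$.
\item (O1) with all nonzero entries equal. Then $v_z=0$ for some $z$. Take the fact $e(\bar X[y:=\square^aX_z])$ and the clauses $e(\bar\alpha\bar X)\leftarrow e(\bar X)$ for all $\bar\alpha$ with $|\alpha_i|=v_i$ and $\alpha_y=\square^a$. Add $\mathit{start}(\bar t)\leftarrow e(\bar t)$ for $\bar t=\bar X[z:=X_x]$. Here $r=a+ja$.
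\item (O3). Some vector in $L(K)$ has $k>0$ at $z$ and zeros elsewhere. Take the fact $e(\bar X[z:=\square^aX_x])$ and the clause $e(\bar X[z:=\square^kX_z])\leftarrow e(\bar X)$. Add $\mathit{start}(\bar t)\leftarrow e(\bar t)$ for $\bar t=\bar X[z:=X_y]$. Here $r=a+jk$.
\end{itemize}
In each subcase, for fixed $j$, the arguments other than those at $y$ and $z$ can be any sufficiently long terms. So (S1) and (S2) hold.

Give $\tau$ a filler letter $\circ$, which it copies without changing state. Add $\mathit{run}_{q_0}(\bar X)\leftarrow \mathit{start}(\bar X)$, the denial $\leftarrow \mathit{run}_{q_f}(\bar X)$, and the clauses
\[
\mathit{run}_{q'}(\bar X)\leftarrow \mathit{run}_q(\bar\alpha\bar X),
\]
where $|\alpha_i|=v_i$, the machine $\tau$ goes from $q$ to $q'$ while reading $\alpha_y$ and writing some $\beta$, and $\alpha_x=\beta\,{\circ}^{a-b}$.

Suppose that $w_y=\kappa w_x$ with $|\kappa|\ge b$, and that such a clause applies to $\mathit{run}_q(\bar w)$. Then $\kappa=\alpha_y\kappa'$, and the new tuple satisfies $w'_y=\kappa'\alpha_xw'_x$. By (S1) and induction, every derivable $\mathit{run}_q(\bar w)$ has $w_y=\kappa w_x$, where $q$ and $\kappa$ without its fillers form a reachable configuration of $\tau$. Conversely, if $\mathcal M$ halts, apply (S2) with $r$ and $n$ large and with $u$ the concatenation of the words $\alpha_x$ along an accepting run. This derives an atom $\mathit{run}_{q_f}(\bar w)$.

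\smallskip\noindent\emph{Case 3: (O2).}
Let $\{x\}$ and $\{y\}$ be the singleton views, and let $L(K)$ contain the constant vector $a>0$. Code the queue $\gamma_1\cdots\gamma_r$ as $\gamma_r^a\cdots\gamma_1^ac$. Take the facts $\mathit{round}_{q,q}(c,\dots,c)$. For each transition of $\tau$ from $q'$ to $q''$ that reads $\gamma$ and writes $\delta$, take
\[
\mathit{round}_{q,q''}(\bar\alpha\bar X)\leftarrow \mathit{round}_{q,q'}(\bar X),\qquad \alpha_y=\delta^a,\quad \alpha_i=\gamma^a\ \ (i\ne y).
\]
Thus $\mathit{round}_{q,q'}$ relates a queue at $x$ to the queue at $y$ that results from one full rotation, starting in state $q$ and ending in $q'$. In the same way, define $\mathit{blank}$ to hold of the tuples whose entries all code the same queue $\square^r$. Add
\begin{align*}
\mathit{conf}_{q_0}(\bar X)&\leftarrow \mathit{blank}(\bar X), &
\mathit{in}_q(\bar Y[x:=X_x])&\leftarrow \mathit{conf}_q(\bar X),\\
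\mathit{mid}_{q'}(\bar X)&\leftarrow \mathit{in}_q(\bar X),\mathit{round}_{q,q'}(\bar X), &
\mathit{out}_q(\bar Y[y:=X_y])&\leftarrow \mathit{mid}_q(\bar X),\\
\mathit{conf}_q(Z,\dots,Z)&\leftarrow \mathit{out}_q(Z,\dots,Z), &
&\leftarrow \mathit{conf}_{q_f}(\bar X).
\end{align*}
The clauses for $\mathit{in}$ and $\mathit{out}$ use the links $\mathrm{id}_{\{x\}}$ and $\mathrm{id}_{\{y\}}$. The derivable $\mathit{conf}$ atoms code exactly the configurations that $\tau$ reaches from blank queues after whole rotations.
\end{proof}

\section{Rankings for skeletons without obstructions}\label{construction}

It remains to show that there is no gap between the two halves of the dichotomy.

\begin{theorem}\label{structure}
A skeleton without obstructions has a ranking.
\end{theorem}
\begin{proof}
No view is active at two positions, or both active and synchronous. Otherwise a combination of the two vectors would have entries of both signs, giving (O1). So every view $K$ is of exactly one of three kinds: \emph{rigid} ($L(K)=0$), synchronous, or active at a unique position.

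\smallskip\noindent\emph{Claim 1: Let $J,J'$ be incomparable views of one sort. For each $x$ in their symmetric difference, $(J\cap J')\cup\{x\}$ is a view active at $x$. Moreover, $J\setminus J'$ or $J'\setminus J$ is a singleton.}

By symmetry let $x\in J\setminus J'$, and choose $x'\in J'\setminus J$. Let $m_0,m_1$ be the crossings that send $x$ to $x'$ with weights $0$ and $1$. The link $m_0^{-1}m_1$ proves the first statement. If both differences had at least two elements, crossings that move two positions would likewise give a vector with entries $1$ and $-1$. This is (O1).

\smallskip
Declare a sort synchronous if it has a synchronous view, and nested otherwise.

\smallskip\noindent\emph{Claim 2: A synchronous sort has no active view of size at least two, and its views form a chain.}

Let $S$ be a synchronous view, and suppose that $K$ is active at $x$ with $|K|\ge2$. If $|K\cap S|\ge2$, then $K\cap S$ is synchronous. It cannot also be active, so $x\notin S$, and we have (O3). If $|K\cap S|\le1$, then $K$ and $S$ are incomparable. By Claim~1 they are not disjoint, and for $y\in S\setminus K$ the two-element view $(K\cap S)\cup\{y\}$ is active. It lies in $S$, so it is also synchronous, a contradiction.

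Now let $J,J'$ be incomparable views. By Claim~1 and the previous paragraph they are disjoint, so there are two different singleton views. If both lie in $S$, we have (O2). If one lies outside $S$, then Claim~1 makes every singleton in $S$ a view, and again we have (O2). This proves the claim.

\smallskip\noindent\emph{Ranking the synchronous sorts.}
Take the views of a synchronous sort $p$, together with $\emptyset$, as its segments. Let $m:p\to q$ be a pattern with domain $I$. Then $I$ is a segment. If $|I|\ge2$, the smaller of $I$ and $S$ is a synchronous view inside $I$, so $q$ is synchronous. Since $m$ preserves views, (R1) holds.

Let $B_p$ be the first block of $p$. A pattern $m:p\to q$ between synchronous sorts maps $B_p$ onto $B_q$. Let $\bar d_m$ be the average of $d_m$ on $B_p$. Form a graph with an edge of weight $d_m(i)-\bar d_m$ from $(p,i)$ to $(q,m(i))$, for each such $m$ and each $i\in\dom m$. Edges may be traversed backwards, with negated weight.

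A closed path at $(p,i)$ composes to a realizable link $m$ that fixes $i$ and permutes $B_p$. The weight of the path is $d_m(i)-\bar d_m$. Some power $m^r$ is the identity on its domain, and by Claim~2 its weights are constant. So $r$ times the weight of the path is zero. As all closed paths have weight zero, there are rational offsets with $o(q,m(i))-o(p,i)=d_m(i)-\bar d_m$ on every edge. Then $\hat d$ is the constant $\bar d_m$. For the remaining patterns from $p$ we have $|I|\le1$. This proves (R2).

\smallskip\noindent\emph{Ordering the nested sorts.}
Every view $J$ of a nested sort is rigid or active. Put $J^\circ=J$ if $J$ is rigid, and $J^\circ=J\setminus\{x\}$ if $J$ is active at $x$.

\smallskip\noindent\emph{Claim 3: If $J\subseteq K$, then $J^\circ\subseteq K^\circ$. If $J,K$ are incomparable and $|J\setminus K|=1$, then $J^\circ=J\cap K\subseteq K^\circ$.}

The first statement holds because $J$ is active at $x$ whenever $K$ is active at $x\in J$. In the second, the equality follows from Claim~1. If $K$ were active at some $z\in J\cap K$, then for $y\in K\setminus J$ the view $(J\cap K)\cup\{y\}$ would be active at both $y$ and $z$. This proves the claim.

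\smallskip
By Claims 1 and 3, the sets $J^\circ$ form a chain. Take them, with $\emptyset$ and $\pos(p)$, as the segments of $p$.

\smallskip\noindent\emph{Claim 4: For views $I$ and $K$, the set $K^\circ\cap I$ is either $I$ or $J^\circ$ for some view $J\subseteq I$.}

If $K\subseteq I$, take $J=K$. If $K^\circ\supseteq I^\circ$, the intersection is $I$ or $I^\circ$. Otherwise, by Claim~3, $I$ and $K$ are incomparable and $|I\setminus K|\ne1$. Hence $|K\setminus I|=1$ and $K^\circ=K\cap I$. By Claim~1 this is $J^\circ$ for $J=(K\cap I)\cup\{y\}$, where $y\in I\setminus K$. This proves the claim.

\smallskip
So the order induced on a view is determined by the views inside it and their groups. Realizable links between nested sorts therefore preserve the order in both directions. A pattern from a nested sort leads to a nested sort, since a synchronous view of its target would give one of its source. This proves (R1) for the nested sorts.

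\smallskip\noindent\emph{Offsets for the nested sorts.}
For a pattern $m:p\to q$ with $p$ nested, we take $F=(\dom m)^\circ$. Form a graph with an edge of weight $d_m(i)$ from $(p,i)$ to $(q,m(i))$ for each $i\in F$. As before, offsets satisfying (R3) exist if every closed path has weight zero.

Suppose that a closed path has weight $\delta\ne0$. Let it use the links $m_1,\dots,m_n$, each a pattern or the inverse of one, and visit the positions $x_1,\dots,x_n,x_{n+1}=x_1$. Let $D_t=\dom m_t$, so that $x_t\in D_t^\circ$. Let $C_t$ be the least segment containing $x_t$. The link $m_t$ is an order isomorphism between the segments $D_t^\circ$ and $(\ran m_t)^\circ$. Hence $C_t\subseteq D_t^\circ$ and $m_t(C_t)=C_{t+1}$.

First suppose that $D_t=C_t$ for some $t$. Rotating the path, assume $t=1$. Then $m_n\cdots m_1$ permutes $D_1$ and fixes $x_1$ with weight $\delta$. A power of it gives a vector in $L(D_1)$ that is nonzero at $x_1$. So $D_1$ is active at $x_1$, contrary to $x_1\in D_1^\circ$.

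Now suppose that $D_t\supsetneq C_t$ for all $t$. We construct realizable links $k_t$ that agree with $m_t\cdots m_1$ on $C_1$, weights included, and whose ranges strictly contain $C_{t+1}$. Put $k_1=m_1$. Given $k_{t-1}$ with range $R$, put $k_t=m_tk_{t-1}$ if $R\cap D_t\ne C_t$. Otherwise, insert between $k_{t-1}$ and $m_t$ a crossing that fixes $C_t$ and sends one position of $R\setminus C_t$ into $D_t\setminus C_t$.

The domain $D$ and the range $R$ of $k_n$ have the same size, and both strictly contain $C_1$. Follow $k_n$ by a crossing that fixes $D\cap R$ and maps $R\setminus D$ onto $D\setminus R$. The result permutes $D$ and fixes $x_1$ with weight $\delta$. So $D$ is active at $x_1$. The segment $D^\circ$ then omits $x_1\in C_1$ and contains a position outside $C_1$. This is impossible, because segments form a chain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part 1 is Theorem~\ref{decidable} with Proposition~\ref{forward}. If $\Sk$ has no ranking, it has an obstruction by Theorem~\ref{structure}, and Theorem~\ref{hard} gives hardness. Regular programs are finitely recursive, so their inconsistency is semidecidable \cite{BBC09}.
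\end{proof}

\section{FDNC programs and other decidable fragments}\label{related}

In a stable model of an FDNC program \cite{ES10}, a binary atom relates either two constants or terms $t$ and $f(t)$. Writing such atoms as propositions and as unary atoms $R_f(t)$ leaves only predicates of arity at most one. Every skeleton with such sorts has a ranking, so FDNC lies at the lowest level of our classification. FDNC consistency is \textsc{ExpTime}-complete. By Proposition~\ref{nonelementary}, no translation of regular ranked programs into FDNC that preserves consistency can run in elementary time.

Bidirectional programs \cite{ES09} and guarded existential rules with stable negation \cite{GHKL21} owe their decidability to tree-like models. They allow dependencies that are not finitely recursive, so our theorem does not subsume them. It covers structures of a different kind, such as those of Examples~\ref{exnested} and~\ref{exsync}.

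Other fragments admit function symbols of any arity and restrict something else. Finitary programs \cite{Bon04}, FP2 programs \cite{BB10} and stratified finitely recursive programs \cite{AFL10} have at most finitely many odd-cyclic atoms. Finitely ground programs \cite{CCIL08} and the frugal programs of \cite{GCH24} have only finite stable models. Ranked programs are subject to neither restriction.

Several of our ingredients come from other areas. Patterns resemble the size-change graphs of termination analysis \cite{LJB01}, with exact weights. Classifying a decision problem by the forms of its atoms goes back to the work of Dreben, Kahr and Wang on $\forall\exists\forall$ sentences \cite{DKW62}. The nested discipline is the stack discipline of pebble automata \cite{GH96}, and the formulas $\Phi_\kappa$ follow the idea of the translation of such automata into MSO in \cite{MSV03}. The synchronous discipline corresponds to hierarchical information in distributed synthesis \cite{PR90}. Lemma~\ref{projection} is a logical form of the narrowing operation of \cite{KV01}, and (O2) is an analogue of the information forks of \cite{FS05}. Our contribution is to show that these two disciplines decide stable model reasoning, and that for regular programs defined by call patterns there is no other decidable case.

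\section{Conclusions}\label{conclusions}

For programs with unary function symbols, regular module sequences extend the decidability of FDNC to predicates of arbitrary arity and to dependency graphs that are not tree-like. Among the classes defined by call patterns, they do so exactly when the patterns admit a ranking. For forward programs, the same criterion separates the decidable from the undecidable classes of all finitely recursive programs.

Three cases lie outside the theorem. Our lower bounds use as many unary symbols as they need, so they do not classify programs over a single successor symbol. We have not classified finitely recursive programs that have backward calls and unbounded components. Finally, function symbols of higher arity call for a finer notion of skeleton. With a list constructor, a rule head can by itself require that two adjacent list elements be consecutive machine configurations, so even recursion on the tail of one list leads to undecidability unless repeated variables are restricted.

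\end{document}
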